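# A note on when risk aversion favors a bandit arm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when greater risk aversion shifts a decision maker's time towards a given arm in bandit problems where utility is additive over Poisson lump-sums. With two arms, we give a necessary and sufficient condition for the shift to occur for every prior, at every date, and along almost every history. The arms may be correlated, the lump-sums may be random, discounting need not be exponential, and information may arrive from outside. The condition involves payoffs only. Applied pairwise, it also settles the case of many independent arms with finitely many types and exponential discounting, but it does not suffice for three correlated arms. Finally, when all payoffs are gains and a safe arm pays a fixed lump-sum, the levels of constant absolute or relative risk aversion at which there is no experimentation form an interval. If the safe lump-sum is random, every finite pattern can occur.

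*JEL classification:* D81; D83

*Keywords:* Experimentation; Risk aversion; Correlated bandits; Monotone comparative statics

## 1. Introduction

This paper asks which arms of a bandit gain playing time when the decision maker becomes more risk averse.

Chancelier et al. (2009) give conditions under which the answer is the safe arm. Keller, Novák and Willems (2019), henceforth KNW, show that it can be the risky one. In their version of the exponential bandit of Keller et al. (2005), a safe arm pays lump-sums of size $s$, and a risky arm, which is either good or bad, pays lump-sums of size $h$. Their Proposition 1 states that risk aversion raises the cut-off belief if $h>s$, lowers it if $h<s$, and leaves it unchanged if $h=s$.

That result is read off a formula for the cut-off. Such formulas extend to risky arms with two Lévy types (Cohen and Solan, 2013), but with many types there is no single cut-off to compare. If the arms are correlated or the horizon is finite, even the Gittins index is unavailable.

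Our main result covers all of these cases. For two arms, it gives an exact condition under which the more risk-averse of two decision makers has spent at least as much time on the first arm, by every date and whatever their common prior. The comparison of $h$ with $s$ is the simplest instance of the condition.

The reason we can do without a solution of the problem is that two-armed strategies form a lattice. If the paths of two optimal strategies cross, the decision makers can exchange the pieces on which they are wrongly ordered, and neither needs information that she lacks. Both evaluate this exchange as if it were a static choice between the arms, under one and the same belief. This connects the dynamic problem to the static theory of Jewitt (1989), Quah and Strulovici (2012), and Pease and Whitmeyer (2026).

We then extend the characterization to any number of independent arms, with finitely many types and exponential discounting, and show that independence cannot be dropped. Finally, we consider a safe and a risky arm that our condition need not rank. Within standard families of utility functions over gains, the effect of risk aversion is U-shaped or monotone if the safe lump-sum is fixed. Otherwise it can follow any finite pattern.

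## 2. A bandit model with random lump-sums

Time $t\in[0,\infty)$ is continuous, and a decision maker (DM) divides it among arms $k=1,\dots,K$. An unobserved state $\theta$ is drawn once and for all from a standard Borel space, according to the DM's prior. Since $\theta$ describes all arms at once, any correlation between them is allowed.

Each arm has its own clock, which runs only while the arm is in use. Given $\theta$, the arm's *record* is a marked Poisson process on this clock. Each arrival carries a lump-sum in $X=[\underline x,\infty)$, where $\underline x\le 0$, and possibly a payoff-irrelevant message. Lump-sums in a set $E$ arrive at rate $\nu^k_\theta(E)$. We assume that $\int(1+|x|)\,d\nu^k_\theta$ is finite, and we consider only priors under which its expectation is finite.

The DM may also observe an outside signal, which is an arbitrary process running in calendar time. Given $\theta$, this signal and the $K$ records are independent.

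For $\mathbf b=(b_1,\dots,b_K)$, let $\mathcal F(\mathbf b)$ be the information contained in the record of each arm $k$ up to $b_k$ and in the outside signal up to $\sum_k b_k$. We take the right-continuous version of this family of $\sigma$-fields. Learning is required to take some time:

**Assumption 1.** No event in $\mathcal F(\mathbf 0)$ has probability one in one state and probability zero in another.

This holds automatically when there is no outside signal.

Following Walsh (1981) and Mandelbaum (1987), a *strategy* is a process $T=(T_1,\dots,T_K)$, where $T_k(t)$ is the time given to arm $k$ by date $t$. Its components are nonnegative and nondecreasing, they sum to $t$, and $\{T(t)\le \mathbf b\}\in\mathcal F(\mathbf b)$ for all $t$ and $\mathbf b$.

A *utility function* $u$ on $X$ is continuous, strictly increasing and concave, with $u(0)=0$. We write $\nu(u)=\int u\,d\nu$, and $\nu^k_q=\int\nu^k_\theta\,q(d\theta)$ for a belief $q$. The discount function $\rho\ge0$ is nonincreasing and integrates to one. This includes $\rho(t)=re^{-rt}$ and finite horizons. At date $0$, the DM chooses a strategy to maximize

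$$
U(T)=\mathbb E\left[\sum_k \nu^k_\theta(u)\int_0^\infty\rho(t)\,dT_k(t)\right].\tag{1}
$$

By the compensation formula for Poisson processes, this is the expected discounted sum of the utilities of the lump-sums, which is the objective in KNW.

We compare two DMs, with utility functions $u_1,u_2$ and strategies $T^1,T^2$. $DM_2$ is *more risk averse* if $u_2=\varphi\circ u_1$ for a concave $\varphi$. The two share a prior and face the same state, records and outside signal, but they do not observe each other. An almost sure inequality between their strategies therefore implies first-order stochastic dominance between DMs who face separate draws.

## 3. The effects of risk aversion on the allocation of time

We first state the condition on payoffs. For $z\in X$, let $m_z(x)=\min\{x,z\}-\min\{0,z\}$. This is how a risk-neutral DM would value a lump-sum if every payment were capped at $z$. For finite measures $\alpha,\beta$ on $X$ with finite first moments, put

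$$
D(z)=\alpha(m_z)-\beta(m_z),
$$

and call $\max\{-D(z),0\}$ the *shortfall* of $\alpha$. We write $\alpha\succeq\beta$ if

$$
\text{the shortfall is nondecreasing in } z,\quad\text{or}\quad D(z)\le0\text{ for all }z.\tag{2}
$$

The first alternative says that once $\alpha$ has fallen behind, raising the cap never helps it catch up. The second is the degenerate case in which no DM strictly prefers $\alpha$.

**Definition 1.** Arm $j$ is *smoother* than arm $k$ if $\nu^j_q\succeq\nu^k_q$ for every belief $q$ supported on at most two states.

For a given pair of utility functions, the corresponding condition on arms $j$ and $k$ is that

$$
\nu^j_q(u_1)>\nu^k_q(u_1)\ \Longrightarrow\ \nu^j_q(u_2)>\nu^k_q(u_2)
\quad\text{for every $q$ supported on at most two states.}\tag{3}
$$

Start with two arms. Appendix A shows that each DM has a *least* optimal strategy: almost surely, it has given no more time to arm 1 by any date than any other optimal strategy. We assume that both DMs break ties in this way. The ranking of interest is

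$$
T^2_1(t)\ge T^1_1(t)\quad\text{for all }t,\text{ almost surely.}\tag{4}
$$

Appendices B and C prove our main result.

**Proposition 1.** *Let $K=2$. Fix any discount function and any information structure satisfying Assumption 1, and let each DM use her least optimal strategy.*

*(a) For any two utility functions, (4) holds for every prior if and only if (3) holds with $(j,k)=(1,2)$.*

*(b) The ranking (4) holds for every prior and every pair in which $DM_2$ is more risk averse if and only if arm 1 is smoother than arm 2.*

For the intuition, suppose that $DM_1$ is sometimes ahead on arm 1. She could follow the lower envelope of $T_1^1$ and $T_1^2$ instead, and $DM_2$ could follow the upper envelope. History by history, the discounted time on arm 1 that the first gives up equals the time that the second gains. As $DM_1$ would strictly lose from the change, (3) implies that $DM_2$ would strictly gain, which is impossible.

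Necessity holds for each discount function and information structure separately. It is not obtained by making the DMs myopic.

In leading cases, the condition has a simple form.

**Corollary 1.** *(a) Suppose that arms $j$ and $k$ pay positive lump-sums $H_j$ and $H_k$ with known distributions, at unknown and possibly correlated rates. Then arm $j$ is smoother than arm $k$ if*

$$
\frac{\mathbb E\min\{H_j,z\}}{\mathbb E\min\{H_k,z\}}\quad\text{is nonincreasing in }z>0 .
$$

*This is also necessary if, for each of the two arms, there is a state in which it pays and the other does not.*

*(b) Suppose that a safe arm pays $s>0$ at rate 1. A risky arm pays nothing if bad, and pays a random amount $H>0$ at rate $\lambda$ if good. Assume that $\lambda>1$ or $\lambda\mathbb EH>s$, as otherwise no DM gains from it. Then the risky arm is smoother than the safe arm if and only if $H\le s$ almost surely. The safe arm is smoother than the risky arm if and only if $\lambda\le1$ or $H\ge s$ almost surely.*

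With $H\equiv h$, part (b) gives the three cases of KNW as weak inequalities, now for any discount function and outside signal. Their strict inequalities are recovered at the end of Appendix C. Part (b) also marks the limit of their counterintuitive case. Any chance of a lump-sum above $s$ overturns it for some prior and some pair of DMs.

Now allow more arms. We speak of the *index setting* when:

- $\theta=(\theta_1,\dots,\theta_K)$ ranges over a product of finite sets, and the law of arm $k$'s record depends only on $\theta_k$;
- there is no outside signal; and
- $\rho(t)=re^{-rt}$ for a fixed $r>0$.

When the types are independent, we let each DM follow the Gittins index rule, with ties resolved in favor of higher-numbered arms. Appendix D defines this rule and verifies that it is optimal. Since a dominant arm could conceal all comparisons among the others, we also vary the *menu*, that is, the subset of arms available. The ranking becomes:

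$$
\text{almost surely, there are no $t$ and $j<k$ with } T^2_j(t)<T^1_j(t)\text{ and }T^2_k(t)>T^1_k(t).\tag{5}
$$

In particular, for every $k$ and at every date, $DM_2$ has given at least as much total time as $DM_1$ to the arms numbered $k$ or below.

**Proposition 2.** *Consider the index setting, and let both DMs follow the index rule whenever types are independent.*

*(a) For any two utility functions, (5) holds for every menu and every independent prior if and only if (3) holds for all $j<k$.*

*(b) The ranking (5) holds for every menu, every independent prior and every pair in which $DM_2$ is more risk averse if and only if arm $j$ is smoother than arm $k$ for all $j<k$.*

*(c) There are three arms ordered as in (b), a correlated prior, and a pair with $DM_2$ more risk averse, for which all optimal strategies violate (5).*

The proof is in Appendix E. In the example behind part (c), the less risk-averse DM uses the smoothest arm because it tells her about the least smooth one. The more risk-averse DM has no use for that information.

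Lastly, we drop the requirement that the arms be ranked. Let $X=[0,\infty)$, and consider a family of utility functions

$$
u_\gamma(x)=\int_0^x\psi(y)\,e^{-\gamma g(y)}\,dy,\qquad\gamma\in\Gamma.\tag{6}
$$

Here $\Gamma$ is an interval, $\psi>0$ and $g$ are continuous on $(0,\infty)$, and $g$ is strictly increasing. A higher $\gamma$ means more risk aversion. With $\psi=1$, we obtain constant absolute risk aversion from $g(y)=y$, and constant relative risk aversion $\gamma\in[0,1)$ from $g(y)=\log y$. A general $\psi$ with $g(y)=y$ gives the family in Appendix B of KNW.

There are two arms. One is safe, in that its payoff measure is the same in every state and equals a nonzero measure $\sigma$ on $(0,\infty)$. A DM *experiments* if using only the safe arm is not optimal for her.

**Proposition 3.** *Fix a discount function and a family (6), and let all lump-sums be nonnegative.*

*(a) Suppose that $\sigma$ is concentrated on one point. Then for every risky arm, prior and information structure, the set of $\gamma$ at which the DM does not experiment is an interval, possibly empty.*

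*(b) Suppose that $\sigma$ is not concentrated on one point. Then for any disjoint finite sets $\Gamma_+,\Gamma_-\subset\Gamma$, there are a risky arm with finitely many types (which may send messages) and a prior such that the DM experiments at every $\gamma\in\Gamma_+$ and at no $\gamma\in\Gamma_-$.*

The proof is in Appendix F. Part (a) shows that the two cases of KNW are the two sides of a U, and both sides can appear in one problem. Take their model with $s=1$ and $\lambda=2$, but let $H$ equal $1/16$ or $4$ with equal probability. Under constant relative risk aversion, the cut-off belief is decreasing in $\mathbb EH^{1-\gamma}$. It therefore rises until $\gamma=5/6$ and falls afterwards.

Part (b) can go well beyond what is possible without learning. Suppose that $\sigma$ consists of $n$ atoms. For any payoff measure $\alpha$, the function $y\mapsto\alpha((y,\infty))-\sigma((y,\infty))$ is nonincreasing between atoms and nonnegative after the last one, so it changes sign at most $2n$ times. Integration against the kernel $\psi(y)e^{-\gamma g(y)}$ cannot add sign changes (Karlin, 1968). A myopic DM's strict preference thus reverses at most $2n$ times as $\gamma$ rises. With learning, two atoms already permit any number of reversals.

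## 4. Discussion

Proposition 1 places the two earlier findings under one condition. The counterpart of the setting of Chancelier et al. (2009) is a safe arm that pays $s$ at rate 1, and a risky arm whose gains arrive at rate at most 1 in every state. Taking $\alpha$ to be the safe arm, $D$ starts at zero, is nondecreasing up to $s$, and is nonincreasing afterwards. The safe arm is therefore smoother. In the counterintuitive case of KNW, the risky arm is smoother. KNW note that their result survives inconclusive news and discrete time, but they retain two types, fixed lump-sums and a known safe arm.

KNW explain their reversal partly by the information that the risky arm produces. Proposition 1 qualifies this explanation. With two arms, whether a ranking holds for all priors does not depend on messages, outside signals or patience. Information does produce reversals of its own in Propositions 2(c) and 3(b).

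The closest static result is that of Pease and Whitmeyer (2026). They characterize when greater risk aversion enlarges the set of beliefs at which one action is preferred to another. Their actions pay a sure amount in each state, their utility functions need not be concave, and their application to learning concerns information received before a single choice. Here the DMs' choices determine what they learn, so after their paths separate they hold different beliefs. A belief-by-belief comparison of static choices does not deliver (4).

Several of our tools are known. Condition (2) is a version, for intensity measures, of the comparison of lotteries in Jewitt (1989). The reduction to two states is the aggregation idea of Quah and Strulovici (2012), and the exchange argument is in the tradition of Milgrom and Shannon (1994). Envelopes of paths belong to the theory of two-parameter processes, where Dalang (1990) proves existence of optimal two-armed strategies in general. Our contribution is the equivalence between the static condition and the pathwise ranking, together with Propositions 2 and 3.

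These results bear on inferring risk attitudes from behavior. When one of two arms is smoother, time spent on it is stochastically increasing in risk aversion among DMs who are otherwise alike. The analyst need not know their prior, horizon or sources of information. When neither arm is smoother, the DMs who experiment may be the least and the most risk averse in the population.

Throughout, utility is additive over lump-sums, so the results do not cover aversion to risk in lifetime income. Nor do they cover opponents who react to the DM's choices. We leave open the case of three or more independent arms with non-exponential discounting.

## Appendix A. Two-armed strategies form a lattice

Let $K=2$, and identify a strategy with $A=T_1$.

**Lemma 1.** *Let $A(0)=0$, and let $A(t)$ and $t-A(t)$ be nondecreasing. Then $A$ is a strategy if and only if, for all $a,b\ge0$,*

$$
\{A(a+b)\le a\}\in\mathcal F(a,b)\quad\text{and}\quad\{A(a+b)\ge a\}\in\mathcal F(a,b).\tag{A.1}
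$$

*The pointwise supremum and infimum of countably many strategies are strategies.*

**Proof.** Write $T(t)=(A(t),t-A(t))$. Let $A$ be a strategy and $\varepsilon>0$. If $A(a+b)>a$, continuity gives a rational $t\le a+b$ with $a<A(t)\le a+\varepsilon$, and then $t-A(t)\le b$. Conversely, $A(t)>a$ for some $t\le a+b$ implies $A(a+b)>a$. Hence

$$
\{A(a+b)>a\}=\bigcup_{t\in\mathbb Q\cap[0,a+b]}\{T(t)\le(a+\varepsilon,b)\}\setminus\{T(t)\le(a,b)\}.
$$

This event lies in $\mathcal F(a+\varepsilon,b)$ for every $\varepsilon$, and so in $\mathcal F(a,b)$. Exchanging the arms gives the other half of (A.1).

Now assume (A.1). The event $\{T(t)\le(a,b)\}$ is the intersection of $\{A(t)\le a\}$ and $\{A(t)\ge t-b\}$, and it is empty if $t>a+b$. If $t\le a+b$, the first of these events is certain or lies in $\mathcal F(a,t-a)$. The second is certain or lies in $\mathcal F(t-b,b)$. Both $\sigma$-fields are contained in $\mathcal F(a,b)$, so $A$ is a strategy.

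Finally, let $A=\sup_nA_n$, which inherits the monotonicity requirements. The first event in (A.1) equals $\bigcap_n\{A_n(a+b)\le a\}$. The second is certain if $a=0$. Otherwise, for any integer $N>1/a$, it equals

$$
\bigcap_{m\ge N}\bigcup_n\{A_n(a+b)\ge a-1/m\}\in\mathcal F(a,b+1/N).
$$

Right-continuity gives (A.1). Infima follow by exchanging the arms. □

Let $W(A)=\int\rho\,dA\in[0,1]$ and $\Delta_\theta(u)=\nu^1_\theta(u)-\nu^2_\theta(u)$. Then

$$
U(A)=\mathbb E[\nu^2_\theta(u)]+\mathbb E[W(A)\Delta_\theta(u)].\tag{A.2}
$$

If $t_y$ denotes the length of the interval $\{t:\rho(t)>y\}$, then $W(A)=\int_0^\infty A(t_y)\,dy$ and $\int_0^\infty t_y\,dy=1$. So $W$ is nondecreasing in $A$, it is continuous under pointwise convergence, and

$$
W(A\vee A')+W(A\wedge A')=W(A)+W(A').\tag{A.3}
$$

**Lemma 2.** *A least optimal strategy exists.*

**Proof.** Let $e(A)=\sup U-U(A)\ge0$. By (A.2) and (A.3),

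$$
e(A\vee A')+e(A\wedge A')=e(A)+e(A').
$$

By dominated convergence, $e$ is continuous under pointwise convergence. Choose $A_n$ with $e(A_n)\le2^{-n}$. Then $e(\sup_{n\ge m}A_n)\le2^{1-m}$, so $\inf_m\sup_{n\ge m}A_n$ is optimal.

The same two properties show that a countable infimum of optimal strategies is optimal. Take a sequence of optimal strategies along which $\mathbb E\int e^{-t}A(t)\,dt$ tends to its infimum over all optimal strategies, and let $\underline A$ be its pointwise infimum. For any optimal $A$, the strategy $A\wedge\underline A$ is optimal, so it cannot have a smaller integral than $\underline A$. As paths are continuous, $\underline A\le A$ almost surely. □

## Appendix B. The static comparison

We prove the version of Jewitt's comparison that we need.

**Lemma 3.** *We have $\alpha\succeq\beta$ if and only if $\alpha(u_1)>\beta(u_1)$ implies $\alpha(u_2)>\beta(u_2)$ whenever $u_2$ is more risk averse than $u_1$.*

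**Proof.** Let $\delta=\alpha-\beta$. An atom at zero affects neither $D$ nor $\delta(u)$, so we may assume that $\delta(X)=0$. Put $d(y)=\delta((y,\infty))$. Using right derivatives, Fubini's theorem gives

$$
D(z)=\int_{\underline x}^z d(y)\,dy,\qquad\delta(u)=\int_{\underline x}^\infty u'(y)d(y)\,dy .
$$

The integrals converge absolutely because first moments are finite.

*Only if.* If $u_2$ is more risk averse, both $u_1'$ and $u_2'/u_1'$ are positive, nonincreasing and right-continuous. So there are positive measures $\mu_1,\mu_2$ on $(\underline x,\infty]$ with

$$
u_1'(y)=\mu_1((y,\infty]),\qquad u_2'(y)/u_1'(y)=\mu_2((y,\infty]).
$$

Define

$$
J(z)=\int_{\underline x}^zu_1'(y)d(y)\,dy=\int D(\min\{y,z\})\,\mu_1(dy).
$$

Then $\delta(u_1)=J(\infty)$ and $\delta(u_2)=\int J\,d\mu_2$.

Suppose that $J(\infty)>0$. Then $D$ is positive somewhere, so by (2) the shortfall is nondecreasing. If $D(z)\ge0$, it follows that $D\ge0$ below $z$, and so $J(z)\ge0$. If $D(z)<0$, it follows that $D\le D(z)$ above $z$, and so $J(z)\ge J(\infty)>0$. Thus $J\ge0$ everywhere, and $J>0$ on some $(y,\infty]$. That set has positive $\mu_2$-measure, so $\delta(u_2)>0$.

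*If.* Suppose that (2) fails. Then there are $z_0$ and $z_1<z_2$ with $D(z_0)>0$ and $D(z_1)<\min\{0,D(z_2)\}$. If $z_0>z_1$, let $f(y)=\mathbf 1\{y<z_0\}$. If $z_0<z_1$, choose $c>0$ with $-D(z_2)<cD(z_0)<-D(z_1)$, and let $f(y)=c\mathbf 1\{y<z_0\}+\mathbf 1\{y<z_2\}$. In both cases,

$$
\int_{\underline x}^\infty f(y)d(y)\,dy>0>\int_{\underline x}^{z_1}f(y)d(y)\,dy .
$$

Define utility functions by $u_1'=f+\varepsilon$ and $u_2'(y)=(\mathbf 1\{y<z_1\}+\varepsilon)u_1'(y)$. Then $u_2$ is more risk averse, and $\delta(u_1)>0>\delta(u_2)$ for small $\varepsilon>0$. □

For fixed arms $j$ and $k$, write

$$
x_\theta=\nu^j_\theta(u_1)-\nu^k_\theta(u_1),\qquad y_\theta=\nu^j_\theta(u_2)-\nu^k_\theta(u_2).
$$

**Lemma 4.** *If (3) holds, then for any prior and any bounded random variable $Y\ge0$, $\mathbb E[Yx_\theta]>0$ implies $\mathbb E[Yy_\theta]>0$.*

**Proof.** Degenerate beliefs show that $x_\theta>0$ implies $y_\theta>0$. This proves the claim if $y_\theta\ge0$ in every state, and the claim is vacuous if $x_\theta\le0$ in every state.

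Otherwise, take any states $\theta,\eta$ with $x_\theta>0$ and $y_\eta<0$. Under the belief with weights proportional to $-y_\eta$ on $\theta$ and $y_\theta$ on $\eta$, the mean of $y$ is zero. By (3), the mean of $x$ is nonpositive, which means that $x_\theta/y_\theta\le x_\eta/y_\eta$. Hence $\kappa=\sup\{x_\theta/y_\theta:x_\theta>0\}$ is positive and finite, and $x\le\kappa y$ in every state. Multiply by $Y$ and take expectations. □

**Proof of Corollary 1.** All lump-sums are positive, so $D(z)=0$ for $z\le0$.

(a) Let $R(z)$ be the displayed ratio, and let $\lambda_j,\lambda_k$ be the mean rates under $q$. The shortfall is

$$
\mathbb E\min\{H_k,z\}\cdot\max\{\lambda_k-\lambda_jR(z),0\},
$$

which is nondecreasing if $R$ is nonincreasing. Conversely, suppose that $R(z_1)<R(z_2)$ with $z_1<z_2$. Mixing the two stated states produces every ratio $\lambda_k/\lambda_j\in(0,\infty)$. A ratio strictly between $R(z_1)$ and $R(z_2)$ gives $D(z_1)<0<D(z_2)$, which violates (2).

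(b) Let $q$ be the probability of the good state, and put

$$
D_q(z)=q\lambda\,\mathbb E\min\{H,z\}-\min\{s,z\}.
$$

The cases $H\le s$ and $H\ge s$ follow from (a), since $\mathbb E\min\{H,z\}$ is concave and nondecreasing in $z$. If $\lambda\le1$, then $-D_q$ is nonnegative on $[0,s]$ and nonincreasing afterwards, so the safe arm is smoother.

Suppose that $\Pr(H>s)>0$. Take $q$ slightly above $\min\{1/\lambda,\ s/(\lambda\mathbb EH)\}$, which is less than 1. Then $D_q$ is positive for small or for large $z$. Also $D_q(s)<0$, because $\mathbb E\min\{H,s\}<\mathbb EH$, and $D_q(z)>D_q(s)$ for $z>s$. So the risky arm is not smoother.

Suppose that $\lambda>1$ and $\Pr(H<s)>0$. For $q$ slightly above $1/\lambda$, the function $-D_q$ is negative for small $z>0$ and positive at $s$. So the safe arm is not smoother. □

## Appendix C. Proof of Proposition 1

Part (b) follows from part (a) and Lemma 3. We prove (a), with $x_\theta=\Delta_\theta(u_1)$ and $y_\theta=\Delta_\theta(u_2)$.

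*Sufficiency.* Let $A^1,A^2$ be the least optimal strategies. By Lemma 1, $A^1\wedge A^2$ and $A^1\vee A^2$ are strategies. By (A.3),

$$
Y:=W(A^1)-W(A^1\wedge A^2)=W(A^1\vee A^2)-W(A^2)\in[0,1].
$$

Optimality of $A^2$ gives $\mathbb E[Yy_\theta]\le0$. Lemma 4 then gives $\mathbb E[Yx_\theta]\le0$, so $A^1\wedge A^2$ is optimal for $DM_1$. Since $A^1$ is least, $A^1\le A^1\wedge A^2\le A^2$ almost surely.

*Necessity.* Suppose first that $x_\theta>0\ge y_\theta$ in some state. If that state is known, then $W(A^1)=1$ and $A^2\equiv0$, so (4) fails.

Suppose next that (3) fails at a belief on two states $\theta,\eta$, but at neither state alone. Label them so that $x_\theta>0$. Then $y_\theta>0$, hence $y_\eta<0$, and hence $x_\eta\le0$. So

$$
x_\theta>0\ge x_\eta,\qquad y_\theta>0>y_\eta.\tag{C.1}
$$

Put $\xi_1=-x_\eta/x_\theta$ and $\xi_2=-y_\eta/y_\theta$. At the violating belief, the odds on $\theta$ exceed $\xi_1$ and are at most $\xi_2$. Therefore $\kappa=\xi_1/\xi_2\in[0,1)$.

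Let $w_\theta(A)$ and $w_\eta(A)$ be the expectations of $W(A)$ in the two states. For $\ell\ge0$, let $A_\ell$ be the least maximizer of

$$
w_\theta(A)-\ell\,w_\eta(A).
$$

It exists by the proof of Lemma 2, and inequalities between strategies are understood almost surely in both states. Under the prior that puts weight $p\in(0,1)$ on $\theta$ and $1-p$ on $\eta$,

$$
DM_i\text{ plays }A_\ell\quad\text{with}\quad\ell=\xi_i(1-p)/p.\tag{C.2}
$$

If (4) held for every prior, we would therefore have $A_{\kappa\ell}\le A_\ell$ for all $\ell>0$.

Comparing $A_\ell$ with the two strategies that use a single arm gives

$$
w_\theta(A_\ell)\ge1-\ell,\qquad \ell\,w_\eta(A_\ell)\le1 .
$$

If $\kappa>0$, let $A^*=A_1$, so that $A_{\kappa^n}\le A^*\le A_{\kappa^{-n}}$ for all $n$. If $\kappa=0$, let $A^*=A_0$, so that $A^*\le A_\ell$ for all $\ell$. In both cases, $w_\theta(A^*)=1$ and $w_\eta(A^*)=0$.

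The discount function is positive on some interval $[0,t_0]$. On that interval, almost surely, $A^*(t)=t$ in state $\theta$ and $A^*(t)=0$ in state $\eta$. By Lemma 1 and right-continuity, the event

$$
\{A^*(2/n)\ge1/n\text{ for all large }n\}
$$

belongs to $\mathcal F(0,0)$. It has probability one in $\theta$ and zero in $\eta$, which contradicts Assumption 1. □

By (C.2), the odds at any cut-off belief are proportional to $\xi_i$. In the model of KNW, with the risky arm as arm 1, we have $1/\xi_i=\lambda u_i(h)/u_i(s)-1$. The difference $p_2^*-p_1^*$ between the cut-offs thus has the sign of $u_1(h)/u_1(s)-u_2(h)/u_2(s)$. This is their equation (3), from which their strict inequalities follow.

## Appendix D. The index rule

The optimality of index rules is classical. See Gittins (1979) and, in continuous time, El Karoui and Karatzas (1994), Kaspi and Mandelbaum (1998), and Bank and Küchler (2007). Because tie-breaking matters for (5), we verify our version, following these papers and the argument of Weber (1992).

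Consider one arm, with belief $p$ over its types. For a stopping time $\tau>0$ of its record, let $w_\tau(\theta)=\mathbb E_\theta[1-e^{-r\tau}]$. The index is

$$
G(p;u)=\sup_{\tau>0}\frac{\sum_\theta p(\theta)w_\tau(\theta)\nu_\theta(u)}{\sum_\theta p(\theta)w_\tau(\theta)}.
$$

Let $\Lambda$ bound the arrival rates, and let $t_0\in(0,\infty]$ be the value of $\tau$ on the record without arrivals. Then $\tau$ is at least the minimum of $t_0$ and the first arrival time, and it equals $t_0$ if nothing arrives by then. Hence

$$
\frac r{r+\Lambda}\le\frac{w_\tau(\theta)}{1-e^{-(r+\Lambda)t_0}}\le1 .
$$

The closure $\mathcal W$ of these normalized vectors is compact, is bounded away from zero, and depends on neither $p$ nor $u$. So

$$
G(p;u)=\max_{w\in\mathcal W}\frac{\sum_\theta p(\theta)w(\theta)\nu_\theta(u)}{\sum_\theta p(\theta)w(\theta)}.\tag{D.1}
$$

In words, the index is the largest flow utility over a compact set of *tilted beliefs* that is the same for all DMs. It is continuous in $p$.

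Let $p^k_b$ be the posterior on arm $k$ after $b$ units of its own time, and put $M_k(b)=\inf_{a\le b}G_k(p^k_a;u)$. The *index rule* takes $T(t)$ to be the nonnegative vector with sum $t$ such that, for all $j<k$ and $a,b\ge0$,

$$
\begin{aligned}
a<T_j(t),\ b>T_k(t)&\ \Longrightarrow\ M_j(a)>M_k(b),\\
a>T_j(t),\ b<T_k(t)&\ \Longrightarrow\ M_j(a)\le M_k(b).
\end{aligned}\tag{D.2}
$$

**Lemma 5.** *In the index setting with independent types, (D.2) defines a unique strategy, and this strategy is optimal.*

**Proof.** *Step 1: the rule is a strategy.* Two distinct vectors with the same sum differ in opposite directions in some coordinates $j<k$. Choosing $a$ and $b$ between the respective values shows that they cannot both satisfy (D.2).

For existence, let $L_k(c)$ be the length of $\{b:M_k(b)>c\}$. It is nonincreasing and right-continuous in $c$, and its left limit $L_k(c-)$ is the length of $\{b:M_k(b)\ge c\}$. Take the least $c$ with $\sum_kL_k(c)\le t$, and give each arm $L_k(c)$. Assign the remaining time to arms $K,K-1,\dots$ in turn, up to totals of $L_k(c-)$. The result satisfies (D.2) and is nondecreasing in $t$.

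The $M_k$ are monotone, so for any $\varepsilon>0$, condition (D.2) depends only on their values up to $T_k(t)+\varepsilon$. By uniqueness, the event $\{T(t)\le\mathbf b\}$ is unchanged if each $M_k$ is frozen after $b_k+\varepsilon$. It therefore lies in $\mathcal F(\mathbf b)$.

*Step 2: one arm.* Drop $k$ and $u$ from the notation. Let $Z=\nu_\theta(u)$ and

$$
Q(\tau)=\mathbb E\int_0^\tau re^{-rb}\,(Z-M(b))\,db .
$$

We claim that $Q(\tau)\le0$ for every stopping time, with equality for $\tau=L(c)$ and $\tau=L(c-)$.

Let $V(p,c)=\sup_{\tau\ge0}\mathbb E_p[(1-e^{-r\tau})(Z-c)]$. This is continuous in $p$, and it is zero exactly when $G(p)\le c$. It is the value of a stopping problem for a right-continuous Feller process, the posterior, with a bounded continuous running reward, positive discounting and no terminal reward. In such a problem, the first time at which the value is zero is optimal (Peskir and Shiryaev, 2006, Chapter I). That time is $\tau_c=\inf\{b:G(p_b)\le c\}$.

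It follows that $-\mathbb E[1-e^{-r\tau_c}]$ is a subgradient at $c$ of the convex function $V(p,\cdot)$. For $c_0<\min Z$ we have $V(p,c_0)=\mathbb EZ-c_0$, while $V(p,c)=0$ for large $c$. Also, $b<\tau_c$ if $c<M(b)$, and $b\ge\tau_c$ if $c>M(b)$. Integrating over $c$ gives

$$
\mathbb EZ-c_0=\int_{c_0}^\infty\mathbb E[1-e^{-r\tau_c}]\,dc=\mathbb E\int_0^\infty re^{-rb}(M(b)-c_0)\,db .
$$

So $Q(\infty)=0$ for every prior. Applying this at $\tau$, by the strong Markov property, and subtracting gives

$$
Q(\tau)=\mathbb E\int_\tau^\infty re^{-rb}\Big(M(b)-\inf_{\tau\le a\le b}G(p_a)\Big)\,db\le0 .
$$

Equality holds if $G(p_\tau)=M(\tau)$ whenever $\tau<\infty$, which is true of each $\tau_c$. Since $L(c)\le\tau_c\le L(c-)$, the times $L(c)$ and $L(c-)$ are the limits of $\tau_{c'}$ as $c'\downarrow c$ and $c'\uparrow c$. Bounded convergence proves the claim.

*Step 3: all arms.* Take any strategy and an arm $k$. Condition on the full records of the other arms, which are independent of arm $k$. Let $C(b)=\inf\{t:T_k(t)>b\}$. The delay $C(b)-b$ is nondecreasing. It is adapted to the record of arm $k$, because $\{C(b)\ge t\}=\{T_k(t)\le b\}$. Hence $\tau^y=\inf\{b:C(b)-b\ge y\}$ is a stopping time for each $y>0$. A change of variables and Fubini's theorem give, conditionally,

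$$
\mathbb E\int_0^\infty re^{-rt}\big(Z_k-M_k(T_k(t))\big)\,dT_k(t)=\int_0^\infty re^{-ry}Q(\tau^y)\,dy\le0.\tag{D.3}
$$

Under the index rule, the construction in Step 1 gives, for all but countably many $b$,

$$
C(b)-b=\sum_{j<k}L_j(M_k(b))+\sum_{j>k}L_j(M_k(b)-).
$$

Given the other records, this is a fixed nonincreasing function of $M_k(b)$. So each $\tau^y$ equals $L_k(c)$ or $L_k(c-)$ for a constant $c$, and (D.3) holds with equality.

Summing over arms and integrating by parts, every strategy satisfies

$$
U(T)\le\mathbb E\int_0^\infty r^2e^{-rt}\sum_k\int_0^{T_k(t)}M_k(b)\,db\,dt,
$$

with equality for the index rule. That rule takes the highest values of the $M_k$ first, so it maximizes the inner sum at every $t$. It is therefore optimal. □

## Appendix E. Proof of Proposition 2

*(a) Sufficiency.* Fix $j<k$ and beliefs $p,p'$ on the two arms. We first show that

$$
G_j(p;u_1)>G_k(p';u_1)\ \Longrightarrow\ G_j(p;u_2)>G_k(p';u_2).\tag{E.1}
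$$

Let $\alpha$ be the payoff measure of arm $j$ under a tilted belief attaining $G_j(p;u_1)$. Let $\beta$ be that of arm $k$ under a tilted belief attaining $G_k(p';u_2)$. The premise gives $\alpha(u_1)>G_k(p';u_1)\ge\beta(u_1)$. Lemma 4, applied to the product of the two tilted beliefs, gives

$$
G_j(p;u_2)\ge\alpha(u_2)>\beta(u_2)=G_k(p';u_2).
$$

Write $M^i_k$ for the running minimum of $DM_i$'s index. In own time, both DMs have the same posteriors, and each running minimum is attained on the closure of the set of posteriors visited. Let $p$ attain $M^2_j(a)$, and let $p'$ attain $M^1_k(b)$. If $M^1_j(a)>M^1_k(b)$, the premise of (E.1) holds, and so

$$
M^2_j(a)=G_j(p;u_2)>G_k(p';u_2)\ge M^2_k(b).\tag{E.2}
$$

Now suppose that $T^2_j(t)<a<T^1_j(t)$ and $T^1_k(t)<b<T^2_k(t)$. By (D.2), we have $M^1_j(a)>M^1_k(b)$ and $M^2_j(a)\le M^2_k(b)$. This contradicts (E.2).

*(a) Necessity.* Suppose that (3) fails for $j<k$ at a belief on two states, and use the menu $\{j,k\}$. Mixing the two types of arm $j$ and the two types of arm $k$ independently gives a square of beliefs, on which the means of $x$ and $y$ are affine. On the polygon where the mean of $y$ is nonpositive, the maximum of the mean of $x$ is positive. It is attained at an extreme point, which lies on the boundary of the square. So (3) fails at a belief under which one arm's type is known.

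If (3) fails with both types known, then under that prior $DM_1$ uses only arm $j$ and $DM_2$ uses only arm $k$.

Otherwise, the two remaining states satisfy (C.1). Both DMs then rank the two types of the uncertain arm strictly and in the same way. Moreover, slightly reducing the weight on $\theta$ yields a belief $\hat q$ at which $x$ has positive mean and $y$ has negative mean.

By (D.1), both DMs evaluate the uncertain arm at the same tilted belief, namely the one with the most weight on the better type. This weight is continuous in the prior and runs from 0 to 1, so some prior makes the tilted belief equal to $\hat q$. At that prior, arm $j$ has the strictly higher index for $DM_1$, and arm $k$ has the strictly higher index for $DM_2$. By right-continuity, they use only these respective arms on an initial interval. This violates (5).

*(b)* This follows from (a) and Lemma 3.

*(c)* Let $r=1$, $u_1(x)=x$ and $u_2(x)=\sqrt x$. Arm 2 is safe, and arms 1 and 3 pay nothing when bad. The remaining data are:

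| Arm | Lump-sum | Rate | Flow utility of $DM_1$ | Flow utility of $DM_2$ |
|---|---|---|---|---|
| 1, if good | $1/100$ | $9$ | $0.09$ | $0.9$ |
| 2 | $1$ | $1$ | $1$ | $1$ |
| 3, if good | $16$ | $1/8$ | $2$ | $0.5$ |

By Corollary 1(a), the arms are ordered as in (b). Let arms 1 and 3 both be good with probability $1/3$, and both be bad otherwise. Arm 2 is strictly best for $DM_2$ in every state, so she uses nothing else.

If $DM_1$ never uses arm 1, she faces the problem of KNW. Their equation (2) gives the cut-off $8/17>1/3$, so her payoff is at most 1. Suppose instead that she uses arm 1 until date $\varepsilon$, and then uses arm 3 forever if a lump-sum has arrived and arm 2 otherwise. Her payoff is

$$
0.03\,(1-e^{-\varepsilon})+e^{-\varepsilon}\Big(1+\tfrac13(1-e^{-9\varepsilon})\Big)=1+2.03\,\varepsilon+o(\varepsilon).
$$

She has an optimal strategy, because her problem reduces to choosing a Lipschitz path to follow until the first success, and her payoff is continuous on the compact set of such paths. Any optimal strategy must use arm 1 with positive probability. On that event, $T^2_1(t)=0<T^1_1(t)$ and $T^2_2(t)=t>T^1_2(t)$ for some $t$. □

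## Appendix F. Proof of Proposition 3

Let $\nu_\theta$ be the payoff measure of the risky arm, and let $W$ be the discounted time spent on it. By (A.2), the DM experiments exactly when some strategy satisfies

$$
\mathbb E\big[W\,(\nu_\theta(u_\gamma)-\sigma(u_\gamma))\big]>0.\tag{F.1}
$$

*(a)* Let $\sigma$ be concentrated at $s$. Take $\gamma_1<\gamma_2<\gamma_3$, and put $v_i=u_{\gamma_i}/u_{\gamma_i}(s)$. The derivative

$$
v_i'(s)=\psi(s)\Big/\int_0^s\psi(y)\,e^{\gamma_i(g(s)-g(y))}\,dy
$$

is strictly decreasing in $i$. So there is a $c\in(0,1)$ such that $f=cv_1+(1-c)v_3-v_2$ satisfies $f'(s)=0$. Since $f(0)=f(s)=0$, there is also a $y_0\in(0,s)$ with $f'(y_0)=0$.

The ratio $f'(y)/(\psi(y)e^{-\gamma_2g(y)})$ is a strictly convex function of $g(y)$. Hence $f$ increases on $(0,y_0)$, decreases on $(y_0,s)$ and increases afterwards. It follows that $f\ge0$, that is,

$$
v_2\le cv_1+(1-c)v_3 .
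$$

The number $\sigma(v_i)$ does not depend on $i$. So a strategy that satisfies (F.1) at $\gamma_2$ also satisfies it at $\gamma_1$ or at $\gamma_3$. The set on which the DM does not experiment is therefore convex.

*(b)* If $\Gamma_+$ is empty, take an arm that pays nothing. Otherwise, fix $\gamma_0\in\Gamma_+$. We claim that there is a finite measure $\nu$ on $(0,\infty)$, with finite first moment, such that

$$
\nu(u_{\gamma_0})>\sigma(u_{\gamma_0}),\qquad\nu(u_\gamma)<\sigma(u_\gamma)\quad\text{for all }\gamma\in\Gamma_-.\tag{F.2}
$$

Suppose not. As $\nu$ varies, the vectors $(\nu(u_\gamma))_{\gamma\in\Gamma_-\cup\{\gamma_0\}}$ form a convex cone. This cone misses the open orthant defined by (F.2), but it contains the orthant's vertex, which corresponds to $\nu=\sigma$. Separating the two sets gives numbers $c_0,c_\gamma\ge0$, not all zero, such that

$$
f=\sum_{\gamma\in\Gamma_-}c_\gamma u_\gamma-c_0u_{\gamma_0}
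$$

satisfies $\nu(f)\ge\sigma(f)$ for every $\nu$. Taking $\nu=0$ and $\nu=2\sigma$ shows that $\sigma(f)=0$. Point masses then show that $f\ge0$.

Thus $f$ vanishes on the support of $\sigma$, which contains two points $0<s_1<s_2$. Both are minima of $f$, so $f'$ vanishes at both, and by Rolle's theorem it also vanishes between them. However,

$$
\frac{f'(y)}{\psi(y)e^{-\gamma_0g(y)}}=\sum_{\gamma\in\Gamma_-}c_\gamma e^{(\gamma_0-\gamma)g(y)}-c_0
$$

is either a nonzero constant or a strictly convex function of $g(y)$. It has at most two zeros, and this contradiction proves the claim.

Give the risky arm one type for each $\gamma_0\in\Gamma_+$, with a payoff measure satisfying (F.2), and take the uniform prior. In addition, let the arm send, at rate $N$, messages that name its type and carry a zero lump-sum.

For $\gamma\in\Gamma_-$, every type is worse than the safe arm, so (F.1) fails for every strategy. For $\gamma_0\in\Gamma_+$, consider using the risky arm until the first message, and keeping it forever if and only if that message names the type built for $\gamma_0$. For that type $W=1$, while for every other type $\mathbb EW\to0$ as $N\to\infty$. Since $\Gamma_+$ is finite, a single large $N$ makes (F.1) hold at every $\gamma_0\in\Gamma_+$. □
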